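# Conflict-Free Genotype Matrices with an Error Guarantee for Every Cell

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time method for correcting a noisy single-cell genotype matrix that bounds the number of corrections in each cell separately. Suppose that the matrix has no missing entries, that each cell has its own error budget, and that some tumor progression tree explains the data within all budgets. The method then finds a tree that exceeds no budget by more than an absolute constant factor, however the false positives and false negatives are placed. Our factor is 2526, and any factor below 3/2 is NP-hard to achieve. The method rests on a stability theorem for the three-gametes rule: an incomplete matrix with no conflict among its observed entries can be made conflict-free with a number of flips in each row at most proportional to the number of entries missing from that row. No such bound holds for rows and columns simultaneously.

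## 1 Introduction

Under the infinite sites assumption, tumor progression trees correspond to conflict-free genotype matrices [1]. Methods such as PhISCS [2] and HUNTRESS [3] therefore flip entries of the observed matrix until no conflict remains, and score the result by the total, possibly weighted, number of flips. Minimizing this total is NP-hard. Approximation algorithms for special cases appear in [4], and inapproximability results for incomplete matrices in [5]. A bound on the total, however, does not say whether the corrected genotype of a particular cell can be trusted.

Our starting point is the greedy union algorithm at the core of HUNTRESS. Kızılkale et al. [3] analyze it under a condition on the ground truth. We observe that it also has an unconditional property: among all corrections that only change 0s to 1s, it minimizes the largest number of flips in any one *mutation*. For *cells* it has no comparable property. This raises the question of whether a tree that fits every cell well can be found whenever one exists.

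In this work we show that it can, up to a constant factor. We know of no earlier per-cell guarantee whose factor is independent of the size of the matrix.

The closest results concern other models. Puleo and Milenkovic [6] introduced per-vertex objectives for correlation clustering, and Kalhan, Makarychev and Zhou [7] obtain a factor of 5 for the vertices on one side of a complete bipartite graph. The output there is a flat partition. For trees, Agarwala et al. [8] approximate the largest error in pairwise distances within a factor of 3, but a fit of distances does not place mutations on edges. Cohen-Addad et al. [9] approximate the total error in distances within a constant factor. We share their plan of discarding unreliable information and then building a hierarchy bottom-up. Finally, our stability theorem is in the spirit of a result of Chudnovsky, Seymour and Sullivan [10]: a digraph with no directed cycle of length at most three can be made acyclic by deleting no more arcs than it has non-adjacent pairs. That result bounds only a total.

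## 2 Results

We first examine the union algorithm on a binary matrix with $n$ cells and $m$ mutations. Although it is optimal for the worst mutation, it can give an error-free cell $m-1$ spurious mutations, on an input where no cell has more than one false negative (Proposition 1).

Next, we consider incomplete matrices with no conflict among their observed entries. Such a matrix need not have a conflict-free completion. We prove that there is nevertheless a conflict-free matrix in which each cell has at most 420 times as many flips as it has missing entries (Theorem 1). In particular, fully observed cells are not changed.

This structural result yields an algorithm for arbitrary inputs (Theorem 2). Suppose we are given budgets $k_1,\dots,k_n$ such that some conflict-free matrix contradicts at most $k_r$ calls of each cell $r$. The algorithm returns a conflict-free matrix that contradicts at most $2526k_r+420q_r$ calls of cell $r$, where $q_r$ is the number of missing entries of that cell. If the true genotypes respect the budgets, the corrected genotype of cell $r$ thus differs from its true genotype in at most $2527k_r+421q_r$ mutations. Poorly sequenced cells, however numerous, do not weaken the bound for a well sequenced one. Nothing is assumed about tree shape, subclone frequencies or the distribution of errors.

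Finally, we prove two limitations. It is NP-hard to decide whether two flips per cell suffice (Theorem 3). Moreover, a version of Theorem 1 that protects all cells and all mutations at once would need a factor of order at least $\sqrt n$ (Proposition 2).

## 3 Discussion

Our guarantee is theoretical. We have not optimized the constants or run experiments. With the present constants, the bound is informative only for cells whose errors are a very small fraction of their mutations. The method also solves linear programs and does not match the $O(nm^2)$ running time of HUNTRESS.

Natural next steps are to narrow the gap between 3/2 and 2526 and to allow separate budgets for false positives and false negatives. We also leave open whether budgets on cells and on mutations can be approximated together. Proposition 2 shows only that a two-sided form of Theorem 1 cannot achieve this.

## 4 Methods

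The method has three stages. It orders the mutations fractionally, marks the parts of this order in which each cell is reliable, and runs a union procedure in which only reliable cells cause merges. We state the results here and prove them in Section 5.2.

### 4.1 Tree representation and notation

The input is a matrix $I\in\{0,1,?\}^{n\times m}$ whose rows are cells and whose columns are mutations. For a cell $r$, let $P_r$, $N_r$ and $H_r$ be the sets of columns in which it has 1, 0 and ?, respectively. For a binary matrix $Y$, let $Y^r$ be the set of columns in which row $r$ has a 1. Let $\mathcal F_r(I,Y)$ be the number of non-missing entries of row $r$ at which $I$ and $Y$ differ.

A *conflict* consists of two columns and three rows that show the patterns $(0,1)$, $(1,0)$ and $(1,1)$. Missing entries never take part in a conflict. A binary matrix without conflicts is *conflict-free*. By [1], this is equivalent to each of the following:

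- The columns, viewed as sets of cells, are pairwise nested or disjoint.
- There is a rooted tree whose non-root nodes are the mutations, such that every $Y^r$ is the set of mutations on a path starting at the root.

### 4.2 What the union algorithm optimizes

The union algorithm is Supplementary Algorithm 2 of [3]. It takes a connected component of the remaining columns, where two columns are adjacent if they have a 1 in a common row. It selects a column of the component with the most 1s, outputs the union of the component in its place, removes that column, and repeats. The first part of the next statement is in the spirit of Lawler's rule for min-max scheduling [11].

**Proposition 1.** *On every binary input, the union algorithm minimizes the largest number of flips in a column, among all conflict-free matrices obtainable by $0\to1$ flips. For every $m\ge2$, there is an input on which it makes $m-1$ flips in one row although at most one $0\to1$ flip per row suffices.*

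### 4.3 A fractional ordering of the mutations

Sections 4.3 to 4.5 use the following assumption, which we remove in Section 4.6.

**Assumption 1.** *The matrix $I\in\{0,1,?\}^{n\times m}$ contains no conflict.*

The failure in Proposition 1 comes from ordering mutations by their numbers of 1s. Instead, we spread each mutation over a sequence of *steps* that runs from the leaves towards the root. A *schedule* is a sequence $\nu_1,\dots,\nu_L$ of nonnegative weight vectors on the mutations, with $\sum_t\nu_t(j)=1$ for each $j$. Put

$$p_r(t)=\nu_t(P_r),\qquad h_r(t)=\nu_t(H_r),\qquad d_{rs}(t)=\nu_t(P_r\,\triangle\,P_s).$$

For an interval $J$ of steps, $p_r(J)$, $h_r(J)$ and $d_{rs}(J)$ denote the sums over $t\in J$. Note that $h_r([1,L])=|H_r|$.

Cells $r$ and $s$ *meet at step $t$* if $\sum_{t'\le t}\nu_{t'}(P_r\cap P_s)>0$. Cells that meet at some step also meet at all later steps.

**Lemma 1.** *Under Assumption 1, one can compute in polynomial time a schedule with at most $m$ steps such that*

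$$d_{rs}(t)\le 2h_r(t)+2h_s(t)\quad\text{whenever $r$ and $s$ meet at $t$.}\tag{1}$$

To *subdivide* a step is to replace $\nu_t$ by consecutive positive multiples of it that sum to $\nu_t$. Two cells meet at one of the pieces exactly when they met at the original step, so subdivision preserves (1).

**Lemma 2.** *In polynomial time, one can subdivide this schedule and declare each cell reliable at certain steps so that the following hold.*

*(i) If $r$ is reliable at $t$, then $p_r(t)>0$, and $h_r(J)\le p_r(J)/60$ for every interval $J$ that begins with $t$ or ends with $t-1$.*

*(ii) The sum of $p_r(t)$ over the steps at which $r$ is not reliable is at most $120|H_r|$.*

We fix this subdivided schedule and let $L$ denote its length. Suppose that $a$ and $b$ are reliable at $u$ and meet at $u$, and that $J$ begins with $u$. Then $d_{ab}(J)\le (p_a(J)+p_b(J))/30$ by (1) and (i). Since $p_b(J)\le p_a(J)+d_{ab}(J)$, we obtain

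$$d_{ab}(J)\le \tfrac{2}{29}\,p_a(J).\tag{2}$$

Consequently, meeting at $u$ is an equivalence relation on the cells reliable at $u$. Indeed, if $b$ and $c$ both meet $a$, then each contains more than half of the positive weight $\nu_u(P_a)$, so they meet each other.

### 4.4 Following a lineage through many cells

No single cell need be reliable along a whole lineage, so we describe a lineage by a succession of cells. A *relay* consists of steps $u_0<\dots<u_k$ and cells $a_0,\dots,a_k$, not necessarily distinct. Each $a_\ell$ must be reliable at $u_\ell$, and

$$d_{a_\ell a_{\ell+1}}(J_\ell)\le \tfrac14\,p_{a_\ell}(J_\ell)\qquad(0\le \ell<k),$$

where $J_\ell=[u_\ell,u_{\ell+1}-1]$. We also set $J_k=[u_k,L]$. Every final segment of a relay is a relay.

The *leader* at a step $t\in J_\ell$ is $a(t)=a_\ell$. For an interval $W\subseteq[u_0,L]$, define

$$\mu(W)=\sum_{t\in W}p_{a(t)}(t),\qquad D_r(W)=\sum_{t\in W}d_{r\,a(t)}(t).$$

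Clearly $|p_r(W)-\mu(W)|\le D_r(W)$.

One might expect the leaders to drift away from a given cell as the small differences between them add up. The key lemma rules this out, with a bound independent of the length of the relay.

**Lemma 3.** *For every relay, every cell $r$ that meets $a_0$ at $u_0$, and every interval $W$ beginning with $u_0$,*

$$D_r(W)\le \tfrac{10}{3}\,h_r(W)+\tfrac1{18}\,\mu(W).\tag{3}$$

### 4.5 A union procedure for reliable cells

Let $\Pi_0$ be the partition of the cells into singletons. Obtain $\Pi_t$ from $\Pi_{t-1}$ by merging the clusters of every two cells that are reliable at $t$ and meet at $t$. Write $X_t(r)$ for the cluster of $r$ in $\Pi_t$. A cluster of $\Pi_t$ is *active* if it contains a cell reliable at $t$.

A cluster with no reliable cell takes part in no merge. Hence $X_t(r)$ is active exactly when $X_{t-1}(r)$ contains a cell reliable at $t$, and otherwise $X_t(r)=X_{t-1}(r)$.

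**Lemma 4.** *The following hold for every step $t$.*

*(a) Let $u<t$ and $X\in\Pi_u$. Suppose that $a\in X$ is reliable at $u$, that $b\in X$ is reliable at $t$, and that no cell of $X$ is reliable strictly between $u$ and $t$. Then $d_{ab}(J)\le p_a(J)/4$ for $J=[u,t-1]$.*

*(b) Any two cells that are reliable at $t$ and lie in the same cluster of $\Pi_t$ meet at $t$.*

Part (a) produces relays as follows. Let $r$ be reliable at $u_0$, and let $u_0<u_1<\dots<u_k$ be all the steps in $[u_0,u_k]$ at which its cluster is active. Put $a_0=r$, and choose $a_{\ell+1}\in X_{u_\ell}(r)$ reliable at $u_{\ell+1}$. By (a) for the steps up to $u_k$, this is a relay. We call it a *relay of $r$*.

To build the output, each active cluster adopts the mutations of one of its reliable cells, and each mutation is then assigned to at most one cluster (Supplementary Algorithm 1).

**Theorem 1.** *If $I$ satisfies Assumption 1, then Supplementary Algorithm 1 computes in polynomial time a conflict-free matrix $Y$ such that, for every cell $r$,*

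$$\mathcal F_r(I,Y)\le |Y^r\,\triangle\,P_r|\le 420\,|H_r|.$$

### 4.6 Inputs with false positives and false negatives

For a general input, a linear program selects entries to erase so that Assumption 1 holds.

**Theorem 2.** *There is a deterministic polynomial time algorithm that takes any $I\in\{0,1,?\}^{n\times m}$ and nonnegative integers $k_1,\dots,k_n$, and does one of the following:*

- *it correctly reports that no conflict-free $G$ satisfies $\mathcal F_r(I,G)\le k_r$ for all $r$; or*
- *it returns a conflict-free $Y$ with $\mathcal F_r(I,Y)\le 2526\,k_r+420\,|H_r|$ for all $r$.*

*In particular, for binary $I$, the largest number of flips in a cell can be minimized within a factor of 2526.*

### 4.7 Limits of per-cell guarantees

**Theorem 3.** *It is NP-hard to decide whether a binary matrix can be made conflict-free with at most two flips in each row. Hence it is NP-hard to approximate the smallest possible maximum number of flips in a cell within any factor below $3/2$.*

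**Proposition 2.** *For every integer $M\ge2$, there is a matrix with $m=M^2+M+1$ and $n=m+1$ that satisfies Assumption 1 and has the following property. If a conflict-free matrix has, in every row and every column, at most $c$ times as many flips as there are missing entries, then $c\ge M/6$.*

## 5 Supplementary Materials

### 5.1 Pseudocode

**Supplementary Algorithm 1.** *Input:* a matrix $I$ satisfying Assumption 1. *Output:* a conflict-free matrix $Y$.

1. Compute the schedule and the reliable steps of Lemmas 1 and 2.
2. Compute $\Pi_0,\dots,\Pi_L$. Let $\mathcal L$ consist of all their clusters together with the set of all cells.
3. For each step $t$ and each active $X\in\Pi_t$, choose a *representative* $q$ that minimizes $h_q(t)$ among the cells of $X$ reliable at $t$, and put $A_t(X)=P_q$. For inactive $X$, put $A_t(X)=\emptyset$.
4. For each cell $r$ and mutation $j$, let $x_{rj}$ be the sum of $\nu_t(j)$ over the steps $t$ with $j\in A_t(X_t(r))$.
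5. For each $j$, put $K_j=\{r:x_{rj}>2/3\}$. If $K_j$ is empty, column $j$ of $Y$ is zero. Otherwise it is the indicator of the smallest member of $\mathcal L$ containing $K_j$.

### 5.2 Supplementary Proofs

**Proof of Proposition 1.** Let $Z$ be any conflict-free matrix obtained from $I$ by $0\to1$ flips. We view columns as sets of cells. Consider an iteration with component $U$ and union $R$. The distinct maximal sets among the $Z_j$, $j\in U$, are disjoint, and each $I_j$ lies in one of them. Since $U$ is connected, there is only one such set. Thus $Z_v\supseteq R$ for some $v\in U$, as also noted in [3].

So $Z$ makes at least $|R|-|I_v|$ flips in column $v$, while the algorithm makes $\min_{j\in U}(|R|-|I_j|)$ flips in the column it selects. This proves optimality.

For the second claim, take the rows $(1,0,\dots,0)$ and $(1,1,\dots,1)$, and two copies of $(0,1,\dots,1)$. Flipping the first entry of the last two rows removes all conflicts. However, column 1 has the fewest 1s, and the second row keeps all remaining columns connected. The algorithm therefore fills columns $2,\dots,m$ with 1s, making $m-1$ flips in the first row. □

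**Proof of Lemma 1.** For distinct mutations, write $i\to j$ if the column pair $(i,j)$ shows both $(1,1)$ and $(0,1)$. Let $\mathrm{In}(j)$ and $\mathrm{Out}(j)$ be the in- and out-neighbors of $j$. By Assumption 1, $i\to j$ and $j\to i$ cannot both hold. For the same reason,

$$j\in P_r\ \Longrightarrow\ \mathrm{Out}(j)\subseteq P_r\cup H_r.\tag{4}$$

Every nonempty set $C$ of mutations carries a probability vector $\nu$ such that

$$\nu(\mathrm{In}(j))\le\nu(\mathrm{Out}(j))\quad\text{for all }j\in C.\tag{5}$$

To see this, consider the zero-sum game on $C$ in which playing $i$ against $j$ pays $1$ if $j\to i$, pays $-1$ if $i\to j$, and pays $0$ otherwise. Its matrix is skew-symmetric, so its value is zero, and an optimal strategy satisfies (5). Such vectors are the losing densities used by Fisher [12], and linear programming finds one.

We claim that if $R=P_r\cap P_s\cap C$ is nonempty, then

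$$\nu(P_r\triangle P_s)\le2\nu(H_r\cup H_s).\tag{6}$$

Each arc inside $R$ is counted once with each sign in the following sum, so

$$\sum_{j\in R}\nu(j)\big[\nu(\mathrm{In}(j)\cap R)-\nu(\mathrm{Out}(j)\cap R)\big]=0.$$

Hence the bracket is nonnegative for some $j\in R$. (If $\nu(R)=0$, every bracket is zero.) For this $j$, inequality (5) gives

$$\nu(\mathrm{In}(j)\setminus R)\le\nu(\mathrm{Out}(j)\setminus R).$$

The right side is at most $\nu(H_r\cup H_s)$, by (4) applied to $r$ and $s$. The left side is at least $\nu(E)$, where $E=(P_r\cap N_s)\cup(N_r\cap P_s)$, because rows $r$ and $s$ witness $i\to j$ for each $i\in E$. Since $P_r\triangle P_s\subseteq E\cup H_r\cup H_s$, inequality (6) follows.

Now give every mutation mass 1. While the set $C$ of mutations with positive mass is nonempty, find $\nu$ as in (5) and subtract the largest multiple of $\nu$ that keeps all masses nonnegative. Each round exhausts a mutation, so there are at most $m$ rounds. Let $\nu_1,\dots,\nu_L$ be the subtracted vectors *in reverse order*.

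The set $C$ used to produce $\nu_t$ is the support of $\nu_1+\dots+\nu_t$. Thus $r$ and $s$ meet at $t$ exactly when $P_r\cap P_s\cap C\ne\emptyset$, and (6) gives (1).

Each $\nu$ can be taken to be a basic solution of a linear program with coefficients $0,\pm1$. The multipliers solve a triangular linear system, with one equation for a mutation exhausted in each round. All numbers therefore have polynomial bit length. □

**Proof of Lemma 2.** We use the rising sun argument of Riesz [13]. Let step $t$ occupy the time interval $[t-1,t]$, and regard $p_r$ and $h_r$ as piecewise constant functions of time. Define

$$f_r(\tau)=\int_0^\tau\big(p_r/60-h_r\big).$$

Call $\tau$ *steady* for $r$ if $f_r(\tau')\le f_r(\tau)\le f_r(\tau'')$ whenever $\tau'\le\tau\le\tau''$.

Within a step $f_r$ is linear, so the steady times there form a closed interval, possibly empty or a single point. Subdivide at the endpoints of these intervals, for all cells. This gives $O(nm)$ steps and takes polynomial time. Declare $r$ reliable at a new step $t$ if $p_r(t)>0$ and all times of that step are steady for $r$. Part (i) follows from the steadiness of the left endpoint of the step.

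Any other step either has $p_r(t)=0$ or has no steady time in its interior. The non-steady times lie in the union of

$$\{\tau:f_r(\tau)<\max_{\tau'\le\tau}f_r(\tau')\}\quad\text{and}\quad\{\tau:f_r(\tau)>\min_{\tau''\ge\tau}f_r(\tau'')\}.$$

Each of these sets is a finite union of disjoint intervals, and on each interval $f_r$ is no larger at the right end than at the left end. Over each set, therefore, $\int p_r\le60\int h_r\le60|H_r|$. This proves (ii). □

**Proof of Lemma 3.** We begin with three facts.

First, for $\ell<k$, the set $P_{a_\ell}\cap P_{a_{\ell+1}}$ has total weight at least $\frac34\mu(J_\ell)>0$ over $J_\ell$. Hence

$$a_\ell\text{ meets }a_{\ell+1}\text{ at }u_{\ell+1}.\tag{7}$$

Second, a cell that does not meet $a_{\ell+1}$ at $u_{\ell+1}$ contains none of this weight. Hence

$$\mu(J_\ell)\le\tfrac43D_r(J_\ell)\quad\text{if $r$ does not meet $a_{\ell+1}$ at $u_{\ell+1}$.}\tag{8}$$

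Third, suppose that a cell $r$ and an interval $W$ satisfy both (3) and $h_r(W)\le p_r(W)/60$. Substituting $p_r(W)\le\mu(W)+D_r(W)$ gives $18D_r(W)\le2\mu(W)+D_r(W)$, and so

$$D_r(W)\le\mu(W)/8.\tag{9}$$

We now prove (3) by induction on $k$.

*The leaders.* Let $\ell<k$ and $V=[u_\ell,y]$ with $y\ge u_{\ell+1}$. By (7), the induction hypothesis applies to the cell $a_\ell$ and the shorter relay starting at index $\ell+1$. Since $D_{a_\ell}(J_\ell)=0$, inequality (3) also holds for $a_\ell$ on $V$. As $a_\ell$ is reliable at $u_\ell$, (9) gives $D_{a_\ell}(V)\le\mu(V)/8$. It follows that $h_{a_\ell}(V)\le\frac1{60}\cdot\frac98\mu(V)$, and therefore

$$D_{a_\ell}(V)+2h_{a_\ell}(V)\le\tfrac{13}{80}\,\mu(V).\tag{10}$$

*Steps at which $r$ meets the leader.* Each nonempty $J_\ell\cap W$ begins with $u_\ell$, so $\sum_{t\in W}h_{a(t)}(t)\le\mu(W)/60$. By (1), these steps contribute to $D_r(W)$ at most $\mu(W)/30$ in total, plus $2h_r(t)$ for each such step $t$. When $k=0$, there are no other steps.

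*The remaining steps.* Let $Q$ be a maximal interval of steps in $W$ at which $r$ does not meet the leader. It does not contain $u_0$, and $r$ meets the leader at the step just before $Q$. Meeting persists, so $Q$ must begin with some $u_{\ell+1}$. Thus $r$ meets $a_\ell$ throughout $Q$, but does not meet $a_{\ell+1}$ at $u_{\ell+1}$.

The triangle inequality, (1), and (10) with $V=J_\ell\cup Q$ give

$$D_r(Q)\le d_{ra_\ell}(Q)+D_{a_\ell}(Q)\le2h_r(Q)+\tfrac{13}{80}\big(\mu(J_\ell)+\mu(Q)\big).$$

On $Q$ the cell $r$ shares no weight with the leader, so $\mu(Q)\le D_r(Q)$. By (8), $\mu(J_\ell)\le\frac43D_r(J_\ell)$. Different intervals $Q$ are disjoint and have different indices $\ell$. The sum of $\mu(J_\ell)+\mu(Q)$ over all $Q$ is therefore at most $\frac73D_r(W)$.

Adding the two kinds of steps, we obtain

$$D_r(W)\le2h_r(W)+\tfrac1{30}\mu(W)+\tfrac{91}{240}D_r(W).$$

Since $91/240<2/5$, inequality (3) follows. □

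**Proof of Lemma 4.** We prove both parts together by induction on $t$.

(a) The cell $b$ is reliable at some step $u_0\le u$. Otherwise it would have taken part in no merge up to step $u$, so $X=\{b\}$ and $a=b$, a contradiction. By (a) for earlier steps, there is a relay of $b$ with steps $u_0<\dots<u_k=u$. Its last cell $c=a_k$ belongs to $X$.

Let $\ell$ be the largest index such that $b$ meets $a_\ell$ at $u_\ell$. The index $0$ qualifies, since $a_0=b$ and $p_b(u_0)>0$. Apply Lemma 3 to $b$, the relay starting at index $\ell$, and $W=[u_\ell,t-1]$.

Because $b$ is reliable at $t$ and $W$ ends with $t-1$, we have $h_b(W)\le p_b(W)/60$. Thus (9) gives $D_b(W)\le\mu(W)/8$. By the maximality of $\ell$, inequality (8) applies to $J_\ell,\dots,J_{k-1}$, so

$$\mu(W)\le p_c(J)+\tfrac43D_b(W).$$

Together these yield $d_{bc}(J)\le D_b(W)\le\frac3{20}p_c(J)$.

By (b) at step $u$, the cells $a$ and $c$ meet at $u$. So (2) gives $d_{ac}(J)\le\frac2{29}p_a(J)$, and hence $p_c(J)\le\frac{31}{29}p_a(J)$. Therefore

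$$d_{ab}(J)\le\Big(\frac2{29}+\frac3{20}\cdot\frac{31}{29}\Big)p_a(J)=\frac{133}{580}\,p_a(J)\le\frac14\,p_a(J).$$

(b) First let $b\ne b'$ be reliable at $t$ and lie in the same cluster $X$ of $\Pi_{t-1}$. Since $X$ arose from a merge, there is a last step $u<t$ at which some $a\in X$ is reliable, and $X\in\Pi_u$. By (a), each of $P_b$ and $P_{b'}$ contains at least three quarters of the positive weight of $P_a$ over $[u,t-1]$. Hence $b$ and $b'$ meet at $t$.

Thus, within each cluster of $\Pi_{t-1}$, the cells reliable at $t$ lie in a single equivalence class of the meeting relation. Step $t$ merges only clusters that have the same class, which proves (b). □

**Proof of Theorem 1.** The members of $\mathcal L$ are pairwise nested or disjoint, so $Y$ is conflict-free. All steps of the algorithm take polynomial time. We first bound the error of the fractional matrix $x$ and then the loss in rounding.

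*The fractional error.* Fix a cell $r$ and put $e(t)=\nu_t\big(P_r\triangle A_t(X_t(r))\big)$. Since each mutation has total weight 1,

$$\sum_j\big|x_{rj}-\mathbf 1[j\in P_r]\big|=\sum_te(t).$$

If $r$ is reliable at $t$, it meets the representative $q$ of its cluster by Lemma 4(b), and $h_q(t)\le h_r(t)$. So $e(t)\le4h_r(t)$ by (1).

Now let $B$ be a maximal interval of steps at which $r$ is not reliable, and write $p=p_r(B)$ and $h=h_r(B)$. We claim that

$$\sum_{t\in B}e(t)\le\tfrac{17}{15}\,p+4h.\tag{11}$$

The steps at which the cluster of $r$ is inactive contribute at most $p$. If $B$ begins with step 1, then $r$ is an inactive singleton throughout $B$. We may therefore assume that $r$ is reliable at the step $u_0$ just before $B$, and that its cluster is active at exactly the steps $u_1<\dots<u_k$ of $B$, with $k\ge1$.

Take a relay of $r$ with steps $u_0,\dots,u_k$. By (7), $r$ meets $a_1$ at $u_1$. Apply Lemma 3 to the relay starting at index 1 and to $W=[u_1,\max B]$, and write $D=D_r(W)$. Since $\mu(W)\le p+D$, we get $D\le(60h+p)/17$.

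At step $u_\ell$, the leader $a_\ell$ meets the representative $q$ by Lemma 4(b). So (2) gives $d_{a_\ell q}(u_\ell)\le\frac2{29}p_{a_\ell}(u_\ell)$. By the triangle inequality, the active steps contribute at most $D+\frac2{29}\mu(W)$. Hence

$$\sum_{t\in B}e(t)\le\frac{31}{29}(p+D)\le\frac{31}{29}\cdot\frac{18p+60h}{17}\le\frac{17}{15}\,p+4h,$$

which is (11). Summing over all steps and using Lemma 2(ii), we obtain

$$\sum_te(t)\le4|H_r|+\tfrac{17}{15}\cdot120|H_r|=140|H_r|.\tag{12}$$

*Rounding.* Fix a mutation $j$. If $\nu_t(j)>0$, then $j\in A_t(X)$ for at most one $X\in\Pi_t$, because two representatives containing $j$ would meet at $t$ and lie in the same cluster. Choose $t$ with probability $\nu_t(j)$, and let $Z$ be this cluster, or the empty set if there is none. Then $x_{rj}=\Pr(r\in Z)$ for every $r$.

Suppose that $K_j\ne\emptyset$, and let $S$ be the smallest member of $\mathcal L$ containing it. Fix $s\in K_j$. The members of $\mathcal L$ containing $s$ form a chain, so there is an $s'\in K_j$ such that $S$ is the smallest member containing both $s$ and $s'$. Therefore

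$$\Pr(S\subseteq Z)=\Pr(s,s'\in Z)>\tfrac23+\tfrac23-1=\tfrac13.$$

Thus $Y[r,j]=1$ implies $x_{rj}>1/3$, while $Y[r,j]=0$ implies $x_{rj}\le2/3$. In either case $|Y[r,j]-z|\le3|x_{rj}-z|$ for both $z\in\{0,1\}$. With (12), this gives $|Y^r\triangle P_r|\le420|H_r|$. Every flip in row $r$ belongs to $Y^r\triangle P_r$, which completes the proof. □

**Proof of Theorem 2.** Introduce a variable $y_{rj}\ge0$ for each non-missing entry. Require that $\sum_jy_{rj}\le k_r$ for each cell, and that the six variables of each conflict sum to at least 1. There are $O(n^3m^2)$ constraints.

A conflict-free $G$ must differ from $I$ in at least one entry of every conflict. If $G$ respects the budgets, the indicator of its flips is thus a feasible solution. So if the program is infeasible, we report that no such $G$ exists.

Otherwise, take a feasible solution and replace by ? every entry with $y_{rj}\ge1/6$. This destroys every conflict, creates none, and erases at most $6k_r$ entries of row $r$. Apply Theorem 1 to the resulting matrix. In row $r$, the output differs from $I$ in at most $420(6k_r+|H_r|)$ retained entries and at most $6k_r$ erased entries, as required.

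For the last statement, use the smallest common budget in $\{0,\dots,m\}$ for which the program is feasible. □

**Proof of Theorem 3.** We reduce from 3-SAT with three distinct variables in each clause. Create a column for each literal, and 18 auxiliary columns grouped into nine pairs. The rows, written as their sets of 1s, are:

- one row $b$ consisting of all auxiliary columns;
- a row $\{v,\bar v\}\cup A$ for each variable $v$ and each auxiliary pair $A$;
- a row for each clause, consisting of its three literals.

Given a satisfying assignment, keep $b$, reduce each variable row to $\{v,\bar v\}$, and reduce each clause row to one true literal. This uses at most two flips per row. The result is conflict-free, since the two columns of each variable are nested, the auxiliary columns are equal, and all other pairs of columns are disjoint.

Conversely, let $Y$ be conflict-free with at most two flips per row, and take a tree for $Y$ as in Section 4.1. The path $Y^b$ omits at most two auxiliary columns, and at most six lie among its first six mutations. Hence both columns of some pair $A$ have depth at least seven.

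A row $\{v,\bar v\}\cup A$ has at most six 1s in $Y$. It therefore loses both columns of $A$ and becomes exactly $\{v,\bar v\}$. So one literal of each variable is a child of the root, and the other literal is its child. Declare the upper literal true.

Literals of different variables lie on different branches, so a clause row keeps at most one of its literals. With only two flips, it keeps exactly one and gains nothing. That literal is a child of the root and hence true, so the formula is satisfied. □

**Proof of Proposition 2.** For $i=0,1,2$, take a group $R_i$ of $M^i$ rows and a group $C_i$ of $M^i$ columns. With indices modulo 3, the rows of $R_i$ have ? on $C_i$, 1 on $C_{i+1}$, and 0 on $C_{i+2}$. Add one row of 1s.

Columns in the same group are identical. Two columns from different groups are both observed only in the row of 1s and in one group of identical rows. Thus Assumption 1 holds.

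Let $Y$ be a conflict-free matrix with the stated bounds. The row of 1s has no missing entry and is therefore unchanged, so the columns of $Y$ are pairwise nested. Choose one row from each $R_i$ and one column from each $C_i$. If none of the six observed entries among them were flipped, the chosen column of $C_i$ would strictly contain that of $C_{i+1}$ for all three $i$, which is impossible.

Averaging over these choices, at least one sixth of the entries of some block $R_i\times C_j$ with $i\ne j$ are flipped. If $j>i$, some row of $R_i$ has at least $M^j/6$ flips and only $M^i$ missing entries. If $j<i$, some column of $C_j$ has at least $M^i/6$ flips and only $M^j$ missing entries. In both cases $c\ge M/6$. □
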